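# Asymptotically optimal (wiretap) binning on an interval below the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathegama and Barg showed that codes of least energy minimize the Rényi leakage of order 2 on wiretap channels with a noiseless main channel. They asked whether order 2 can also give optimality for Shannon's mutual information. We show that it can, asymptotically, on an interval of rates. Let the eavesdropper's channel be $q$-ary symmetric, and let the encoder partition $\mathbb Z_q^n$ into $N$ bins of equal size. For message rates in an explicit interval below the critical rate, the least leakage of order $\alpha\in(0,2]$ is $(\alpha/2+o(1))Ne^{-nH_2}$ nats, where $H_2$ is the collision entropy of the noise. Every scheme that is optimal for $\alpha=2$ attains this value. To our knowledge, even the exponent of the least Shannon leakage was unknown at these rates. The formula also holds, on some interval below the critical rate, for every finite binary-input symmetric channel with positive transition probabilities and positive capacity.

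## I. Introduction

In Wyner's wiretap problem [1], a sender encodes a uniform message $M\in\{1,\dots,N\}$ as a word $X\in\mathbb Z_q^n$, and an eavesdropper sees the output $Z$ of a memoryless channel. We assume that the legitimate receiver sees $X$ itself. A *binning scheme* partitions $\mathbb Z_q^n$ into codes $C_1,\dots,C_N$ of equal size and sends a uniformly random word of $C_M$. Coset coding is the case in which the bins are the cosets of an additive code.

Pathegama and Barg [2] wrote the order-2 leakage of a coset scheme as a potential energy, which is minimized by the universally optimal (UO) codes of [3]. Few UO codes are known, and the Shannon leakage $I(M;Z)$ is not an energy. They asked whether arguments of order 2 can nevertheless yield optimality for $I(M;Z)$.

At a positive message rate $R$, this is tied to the problem of the optimal secrecy exponent. Let $H_\alpha$ be the Rényi entropy of the noise. Random binning achieves the exponent $\max_{0\le t\le1}t(H_{1+t}-R)$ [4], [5], and this is exact for the i.i.d. random ensemble [6], [7]. The converse for all schemes has the same form with $t\ge0$ unrestricted [8], [9]. The two bounds agree down to a critical rate $R_c$. Below $R_c$ the achievable exponent is $H_2-R$ and the converse is strictly larger. For general sources, neither bound need be tight there [9].

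We close this gap for the $q$-ary symmetric channel ($q$SC) on an explicit interval $(R_0,R_c)$, and we also find the constant. In nats,

$$\min_{\text{binning schemes}} I(M;Z)=\Big(\frac12+o(1)\Big)Ne^{-nH_2}.$$

The minimum includes nonlinear schemes, and every scheme of least order-2 leakage attains it to this precision. For the binary symmetric channel with $p=0.11$, the interval is about $(0.113,0.214)$ bits. For every $q$SC, the exponent at $R_0$ is twice the exponent at $R_c$. Section IV proves the same formula for other symmetric channels, on an interval that we do not compute.

Lower bounds on energy come from linear programming; see [10] for codes, and [11] for an asymptotically sharp bound in Euclidean space. They do not by themselves bound the Shannon leakage, because the energy might be carried by rare outputs of very high likelihood, which cost little in $I(M;Z)$. We remove these outputs and show that the spectral argument survives their removal. The main device is to multiply the noise distribution by complex phases, which keeps the error caused by the removal polynomial in $n$.

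The spectral argument itself (Lemma III.5) is adapted from the proofs by Friedman and Tillich [12] and Navon and Samorodnitsky [13] of the first bound of McEliece et al. [14]. The closest analogue of our result for decoding error is due to Barg and McGregor [15]. They found the reliability function of the binary symmetric channel on an interval below the critical rate, for a range of $p$.

## II. Preliminaries

### A. Codes and channels

Logarithms are natural. At each channel use, a state $s$ is drawn from a positive distribution $\nu$ on a finite set. The eavesdropper sees $s$ and the sum of the input with noise of law $\beta_s$ on $\mathbb Z_q$. We assume:

**(A)** Every $\beta_s$ is positive and even. Each is either uniform or has no zero Fourier coefficient, and at least one is not uniform.

The $q\mathrm{SC}(p)$, $0<p<1-1/q$, has one state, with $\beta(0)=1-p$ and $\beta(x)=p/(q-1)$ otherwise. Define

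$$e^{-H_2}=\sum_{s,x}\nu(s)\beta_s(x)^2,\qquad \tilde P(s,x)=e^{H_2}\nu(s)\beta_s(x)^2,\qquad R_c=\tilde{\mathbb E}[-\ln\beta_s(x)].$$

Here $\tilde{\mathbb E}$ is expectation under $\tilde P$ or its $n$th power. Jensen's inequality gives $R_c\le H_2$.

For a block of length $n$, write $\beta(x)=\prod_j\beta_{s_j}(x_j)$. Functions of $z\in\mathbb Z_q^n$ may also depend on the state sequence, and operators act on $z$ with the states fixed. The expectation $\mathbb E$, the inner product, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ refer to i.i.d. states and uniform $z$.

For any code $C\subseteq\mathbb Z_q^n$, put

$$N=\frac{q^n}{|C|},\qquad \Delta=Ne^{-nH_2},\qquad f(z)=N\sum_{c\in C}\beta(z-c).$$

Thus $f$ is the output density for a uniformly random codeword, and $\mathbb Ef=1$.

We consider sequences of codes, along any infinite set of lengths, with $n^{-1}\ln N\to R<R_c$. Then $\Delta\to0$. Implied constants may depend on the channel and on fixed parameters, but not on $n$.

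### B. Rényi leakage and energy

The divergence of the output from uniform, and the Rényi mutual information of a binning scheme, are

$$D_\alpha(C)=\frac{\ln\mathbb Ef^\alpha}{\alpha-1},\qquad I_\alpha(M;Z)=\frac1{\alpha-1}\ln\frac1N\sum_{m}\mathbb Ef_m^\alpha,$$

where $f_m$ belongs to the bin $C_m$. At $\alpha=1$ we take limits, so $I_1=I$. For coset schemes on the $q$SC, $I_\alpha$ also equals the Sibson and Arimoto informations [2]. The next lemma is the standard hashing bound [4].

**Lemma II.1.** *If $N$ divides $q^n$, some binning scheme has $I_2(M;Z)\le\ln(1+\Delta)$. If $q$ is prime, it can be taken to be a coset scheme.*

*Proof.* Let $\Gamma(x)$ be the average over states of $\sum_z\beta(z)\beta(z+x)$. Then $\sum_x\Gamma(x)=1$, $\Gamma(0)=e^{-nH_2}$, and

$$e^{I_2}=Nq^{-n}\sum_m\sum_{c,c'\in C_m}\Gamma(c-c').$$

The terms with $c=c'$ contribute $\Delta$. In a random partition into equal bins, two distinct words share a bin with probability at most $1/N$. The same holds for the cosets of a random subspace. So the other terms contribute at most 1 on average. ∎

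We separate the small fluctuations of $f$ from the large ones by setting

$$u=(f-1)\mathbf 1\{|f-1|\le1/n\},\qquad v=f-1-u,\qquad \chi=\mathbf 1\{f\le2\},$$

$$\Theta=\mathbb E\min\{(f-1)^2,|f-1|\}.$$

The definitions give

$$\Pr(f>2)\le\Theta,\quad \|\chi(f-1)\|^2\le\Theta,\quad \|(1-\chi)(f+1)\|_1\le3\Theta,\quad \|v\|_1\le n\Theta.\tag{1}$$

### C. Noise with phases

Let $\iota(x)=\sum_j\iota_{s_j}(x_j)$, where each $\iota_s$ is real and even, and is constant if $\beta_s$ is uniform. For a function $\omega$ on the values of $\iota$, define

$$f_\omega(z)=N\sum_{c\in C}\beta(z-c)\,\omega(\iota(z-c)).$$

A bar denotes the average over $z$. Let $g_\phi=f_\omega-\bar f_\omega$ for $\omega(t)=e^{i\phi t}$. Then $g_0=f-1$ and $|g_\phi|\le f+1$.

For $y\in\mathbb Z_q$, put

$$r_{s,y}(\phi)=\frac{\sum_x\beta_s(x)e^{i\phi\iota_s(x)}\cos(2\pi xy/q)}{\sum_x\beta_s(x)\cos(2\pi xy/q)},$$

with $r_{s,y}(\phi)=e^{i\phi\iota_s}$ if $\beta_s$ is uniform. Let $r_{\min}(\phi)=\min_{s,y}|r_{s,y}(\phi)|$. Let $T_\phi$ multiply the Fourier coefficient at $y\in\mathbb Z_q^n$ by $\mu_y(\phi)=\prod_jr_{s_j,y_j}(\phi)$. This operator is a tensor product of $n$ matrices $I+O(\phi)$, and

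$$g_\phi=T_\phi(f-1),\qquad \|T_\phi\|_{1\to1}\le e^{O(n|\phi|)}.\tag{2}$$

The exponential loss in (2) is too large unless $\phi$ is small. The following lemma avoids it.

**Lemma II.2.** *Let $\Pi$ be the projection onto the span of a set of characters. Suppose that for all $\psi$ between $0$ and $\phi$ we have $r_{\min}(\psi)>0$, and $|\mu_y(\phi)/\mu_y(\psi)|\le W$ for these characters and all state sequences. Then*

$$\|\Pi\chi g_\phi\|\le O(n^{3/2})\,W\sqrt\Theta\,\Big(1+\int_0^{|\phi|}\frac{d\psi}{r_{\min}(\psi)}\Big).$$

*Proof.* Let $L$ be a matrix whose off-diagonal entries have modulus at most 1 and vanish except between Hamming neighbors. We claim that

$$\|[L,\chi]g\|=O(n^{3/2}\sqrt\Theta)\qquad\text{whenever }|g|\le f+1.\tag{3}$$

Indeed, $[L,\chi]g(z)=\sum_{z'\sim z}L(z,z')(\chi(z')-\chi(z))g(z')$. Since the noise is positive, the values of $f$ at neighbors have bounded ratio. So $f(z')=O(1)$ in every nonzero term, and the sum is $O(n)$. It vanishes outside the set $\{f>2\}$ and its neighbors, which have measure $O(n\Theta)$ by (1). This proves (3).

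By (2), $\partial_\psi g_\psi=L_\psi g_\psi$, where $L_\psi$ has multiplier $\sum_jr'_{s_j,y_j}(\psi)/r_{s_j,y_j}(\psi)$. Each summand acts on one coordinate. Thus the off-diagonal entries of $L_\psi$ join neighbors and are $O(1/r_{\min}(\psi))$. Solving

$$\partial_\psi(\chi g_\psi)=L_\psi(\chi g_\psi)-[L_\psi,\chi]g_\psi$$

gives

$$\chi g_\phi=T_\phi\,\chi(f-1)-\int_0^\phi T_\phi T_\psi^{-1}[L_\psi,\chi]g_\psi\,d\psi.$$

Apply $\Pi$, and use (1) and (3). ∎

Call a sequence of functions *negligible* if it has the form $g'+g''$ with

$$\|g'\|=o(\sqrt\Delta),\qquad \|g''\|_1\le e^{o(n)}\Delta.$$

Let $\mathcal T$ be the set of pairs of a state sequence and a noise word whose joint type is within $n^{-1/3}$ of $\tilde P$. Then $\tilde P^n(\mathcal T)\to1$, and $\beta(x)=e^{-nR_c+o(n)}$ on $\mathcal T$.

**Lemma II.3.** *Let $0\le\omega\le1$ and $G=f_\omega$. Suppose that*

1. *$G-\bar G-Su$ is negligible for some operator $S$ with $\|S\|_{2\to2}\le1+o(1)$;*
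2. *for some fixed $\delta>R_c-R$, we have $\bar G\le e^{-\delta n}$ for every state sequence occurring in $\mathcal T$.*

*Then $\|u\|^2\ge(\tilde{\mathbb E}\,\omega(\iota)^2-o(1))\Delta$.*

*Proof.* Let $G'\le G$ be the part of the sum defining $G$ that comes from $\mathcal T$. Put

$$\eta=e^{-n(R_c-R)/2},\qquad \Psi=\min(G',\eta),\qquad \Lambda=\langle G,\Psi\rangle.$$

For large $n$, every summand of $G'$ is at most $\eta$, and hence at most $\Psi$. So $G\Psi$ is at least the sum of the squares of these summands. Taking expectations gives

$$\Lambda\ge(\tilde{\mathbb E}\,\omega(\iota)^2-o(1))\Delta.$$

Also $\|\Psi\|^2\le\Lambda$, and $\mathbb E\Psi\le\mathbb EG'\le e^{n(R_c-H_2)+o(n)}$. The second hypothesis therefore gives $\langle\bar G,\Psi\rangle=o(\Delta)$. A function with $L^1$ norm $e^{o(n)}\Delta$ has inner product $o(\Delta)$ with $\Psi$, because $0\le\Psi\le\eta$. The first hypothesis now yields

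$$\Lambda\le\big((1+o(1))\|u\|+o(\sqrt\Delta)\big)\sqrt\Lambda+o(\Delta).$$

Hence $\sqrt\Lambda\le(1+o(1))\|u\|+o(\sqrt\Delta)$, and the lemma follows. ∎

## III. Eavesdropper's channel $q\mathrm{SC}(p)$

Put

$$a=q-1,\qquad \gamma=\frac p{a(1-p)}\in(0,1),\qquad \rho=\frac{a\gamma^2}{1+a\gamma^2}.$$

Then $\tilde P$ is the noise law of the $q\mathrm{SC}(\rho)$. Let $R_0$ be its entropy:

$$R_0=-\rho\ln\frac\rho a-(1-\rho)\ln(1-\rho).$$

Direct calculation gives

$$R_c-R_0=H_2-R_c=D(\rho\|p)>0,\tag{4}$$

where $D$ is the binary relative entropy. Our main result is the following.

**Theorem III.1.** *Fix $q\ge2$, $p\in(0,1-1/q)$ and $R\in(R_0,R_c)$. Let $n^{-1}\ln N\to R$ and $\Delta=Ne^{-nH_2}$.*

1. *For each $\alpha\in(0,\infty)$, every code of size $q^n/N$ has $D_\alpha(C)\ge(\alpha/2-o(1))\Delta$. Every binning scheme with $N$ messages has $I_\alpha(M;Z)\ge(\alpha/2-o(1))\Delta$.*
2. *If a sequence of binning schemes has $I_2(M;Z)\le(1+o(1))\Delta$, then it has $I_\alpha(M;Z)=(\alpha/2+o(1))\Delta$ for each $\alpha\in(0,2]$.*
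3. *If $N$ divides $q^n$ and $\alpha\in(0,2]$, the minimum of $I_\alpha(M;Z)$ over all binning schemes is $(\alpha/2+o(1))\Delta$.*

**Corollary III.2.** *Let $q$, $p$, $R$ and $N$ be as in Theorem III.1.*

1. *Schemes that minimize $I_2$, and coset schemes of additive UO codes, minimize $I(M;Z)$ among all binning schemes up to a factor $1+o(1)$.*
2. *Let $X$ be uniform and let $M$ be any function of $X$ with values in $\{1,\dots,N\}$. Then $\ln N-H(M|Z)\ge(1/2-o(1))\Delta$.*

Both follow from a statement about the small fluctuations alone.

**Proposition III.3.** *If $R\in(R_0,R_c)$ and a sequence of codes has $\Theta=O(\Delta)$, then $\|u\|^2\ge(1-o(1))\Delta$.*

*Proof of Theorem III.1 and Corollary III.2.* Put

$$\Phi_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha-1},\qquad \Phi_1(x)=x\ln x-x+1.$$

These functions are convex, with $\Phi_\alpha(1)=\Phi'_\alpha(1)=0$ and $\Phi''_\alpha(1)=\alpha$. Hence, for some $c_\alpha>0$,

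$$\mathbb E\Phi_\alpha(f)\ge\max\{c_\alpha\Theta,\ (\alpha/2-o(1))\|u\|^2\}.\tag{5}$$

For $\alpha\le2$ we have $\Phi_\alpha(x)=O((x-1)^2)$, so

$$\mathbb E\Phi_\alpha(f)\le(\alpha/2+o(1))\|u\|^2+O(\|v\|^2).\tag{6}$$

The quantities $D_\alpha$ and $I_\alpha$ are obtained from $\mathbb E\Phi_\alpha(f)$ and its average over the bins, respectively, by the map $t\mapsto\ln(1+(\alpha-1)t)/(\alpha-1)$. This map is increasing and is asymptotic to $t$ at zero.

If part 1 failed for codes along a subsequence, (5) would give $\Theta=O(\Delta)$ there. Then (5) and the proposition give a contradiction. For a scheme, apply this to the bin with the least $\mathbb E\Phi_\alpha(f_m)$.

For part 2, fix $\varepsilon>0$. For large $n$, every code of size $q^n/N$ satisfies

$$\|u\|^2+\varepsilon\Theta\ge(1-\varepsilon)\Delta,$$

since a sequence of exceptions would contradict the proposition. We have $\Theta\le\|u\|^2+\|v\|^2$, and by hypothesis the right side has average at most $(1+o(1))\Delta$ over the bins. As $\varepsilon$ is arbitrary, $\|u\|^2$ has average $(1+o(1))\Delta$ and $\|v\|^2$ has average $o(\Delta)$. Now use (5) and (6). Part 3 follows from parts 1 and 2 and Lemma II.1.

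Lemma II.1 shows that minimizers of $I_2$ satisfy the hypothesis of part 2. So do additive UO codes, which minimize the energy $\mathbb Ef^2$ among all codes of their size [2].

For the last assertion, write

$$\ln N-H(M|Z)=D(P_M\|\mathrm{unif})+\sum_mP_M(m)D_1(C_m),$$

where the $C_m$ are the nonempty fibers of the function. Suppose that this is at most $\Delta$. By Pinsker's inequality, all but $o(1)$ of the mass of $P_M$ lies on fibers of size $(1+o(1))q^n/N$. Part 1 of the theorem applies to those fibers. ∎

It remains to prove Proposition III.3. For the rest of this section assume $\Theta=O(\Delta)$, and take $\iota$ to be the Hamming weight. Let $e_d(z)\ge0$ be the contribution to $f(z)$ of the codewords at distance $d$ from $z$, so that $f_\omega=\sum_d\omega(d)e_d$. The mean $\bar e_d$ is a binomial probability. By (4) and $R>R_0$, there is a constant $c>0$ such that

$$\bar e_d=e^{-n(R_c-R_0)+o(n)}\le e^{-cn}\sqrt\Delta\qquad\text{for }|d-\rho n|\le2n^{0.8}.\tag{7}$$

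The multiplier $\mu_y$ depends only on the weight $w$ of $y$:

$$\mu_w(\phi)=\Big(\frac{1+a\gamma e^{i\phi}}{1+a\gamma}\Big)^{n-w}\Big(\frac{1-\gamma e^{i\phi}}{1-\gamma}\Big)^w.$$

Let $\Pi_w$ project onto the characters of weight $w$, and put

$$\tau(\phi)=\frac{a|1-\gamma e^{i\phi}|^2}{q(1+a\gamma^2)},\qquad w^*=n\tau(0).$$

**Lemma III.4.** *Let $t=\max(w-w^*,0)$. For every $d$ and every $|\phi|\le1$,*

$$\|\Pi_w\chi(e_d-\bar e_d)\|\le O(n^{3/2}\sqrt\Delta)\,e^{O(t^2/n)},\tag{8}$$

$$\|\Pi_w\chi g_\phi\|\le O(n^{3/2}\sqrt\Delta)\,e^{O(t\phi^2)}.\tag{9}$$

*Proof.* Since $|1+a\gamma e^{i\phi}|^2+a|1-\gamma e^{i\phi}|^2=q(1+a\gamma^2)$, the quantity $|\mu_w|^2$ is proportional to $\tau^w(1-\tau)^{n-w}$. The function $\tau$ increases on $[0,\pi]$, and

$$\frac{d}{d\tau}\ln|\mu_w|^2=\frac{w-n\tau}{\tau(1-\tau)}.\tag{10}$$

For $\tau\ge\tau(0)$, this is positive only when $\tau<w/n$. It is then at most $t/(\tau(0)(1-\tau(0)))$, because $(w-n\tau)/(1-\tau)$ is nonincreasing. Also $\tau(\phi)-\tau(0)=O(\phi^2)$. Therefore

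$$\Big|\frac{\mu_w(\phi)}{\mu_w(\psi)}\Big|\le\exp O\big(t\min\{\phi^2,t/n\}\big)\qquad(|\psi|\le|\phi|<\pi).\tag{11}$$

Moreover, $r_{\min}(\psi)$ is at least a constant times $\pi-|\psi|$. So Lemma II.2 gives (9). For (8), use

$$e_d-\bar e_d=\frac1{2\pi}\int_{-\pi}^{\pi}g_\phi e^{-id\phi}\,d\phi.$$

The last factor in Lemma II.2 has at worst a logarithmic singularity at $\pm\pi$, which is integrable. ∎

Lemma III.4 controls the low frequencies. We next use positivity to control the full norm. The adjacency operator $A$ of the Hamming graph has eigenvalue $an-qw$ on the range of $\Pi_w$. Counting neighbors gives $Af_\omega=f_{J\omega}$, where

$$J\omega(d)=\gamma^{-1}d\,\omega(d-1)+(q-2)d\,\omega(d)+a\gamma(n-d)\,\omega(d+1).$$

Put $b=\rho/\gamma=a\gamma(1-\rho)$. The two descriptions of $A$ are linked by the identity

$$\lambda:=an-qw^*=n(2b+(q-2)\rho).$$

**Lemma III.5.** *If $d=\rho n+x\sqrt n$ with $|x|\le n^{0.3}$, then $\|\chi e_d\|\le O(n^4\sqrt\Delta)\,e^{O(x^2)}$.*

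*Proof.* Let $j_0=\lceil\sqrt n\rceil$. Put $\sigma(j)=\cos(\pi(j-d)/(2j_0))$ for $|j-d|\le j_0$, and $\sigma(j)=0$ otherwise. Then

$$\sigma(j-1)+\sigma(j+1)\ge(2-O(1/n))\sigma(j).$$

On the support of $\sigma$, the coefficients of $J$ differ from $bn$, $(q-2)\rho n$ and $bn$ by $O((1+|x|)\sqrt n)$. Hence $J\sigma\ge\lambda'\sigma$ everywhere, with $\lambda'=\lambda-O((1+|x|)\sqrt n)$. Since every $e_j$ is nonnegative, $Af_\sigma\ge\lambda'f_\sigma$ pointwise.

Put $U=\chi f_\sigma\ge0$. By (3),

$$\langle U,AU\rangle\ge\lambda'\|U\|^2-O(n^{3/2}\sqrt\Delta)\|U\|.$$

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue above $\lambda'-1$. Then

$$\langle U,AU\rangle\le(\lambda'-1)\|U\|^2+O(n)\|\Pi U\|^2.$$

Together these give $\|U\|\le O(\sqrt n)\|\Pi U\|+O(n^{3/2}\sqrt\Delta)$.

The weights occurring in $\Pi$ satisfy $w-w^*\le O((1+|x|)\sqrt n)$. Sum (8) over these weights and over the support of $\sigma$, and use (7) for the means. This gives $\|\Pi U\|\le O(n^3\sqrt\Delta)e^{O(x^2)}$. Finally, $0\le\chi e_d\le U$. ∎

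*Proof of Proposition III.3.* Fix $K>1$. Write $d=\rho n+x\sqrt n$, and put

$$\omega_0(x)=e^{-(x/K)^4},\qquad \omega(d)=\omega_0(x),\qquad G=f_\omega.$$

For $|x|>n^{0.3}$ we have $\omega(d)\le e^{-n^{1.2}/K^4}$, while always $\chi e_d\le2$. So Lemma III.5 and (7) give

$$\sum_d\omega(d)^{1/2}\|\chi e_d\|=O(n^5\sqrt\Delta),\qquad \bar G\le e^{-n(R_c-R_0)+o(n)}=o(\sqrt\Delta).\tag{12}$$

In particular, the second hypothesis of Lemma II.3 holds.

For the first hypothesis we use a polynomial filter that selects the weights near $w^*$. Put $\ell=\lceil n^{0.95}\rceil$, $k=120$, and

$$B=\frac{A-\lambda I}{2qn},\qquad Q=\Big(\sum_{j=0}^{\ell-1}(I-B^2)^j\Big)^k,\qquad F=I-QB^{2k}=I-\big(I-(I-B^2)^\ell\big)^k.$$

The operator $B$ has eigenvalues $(w^*-w)/(2n)$, and $\|B\|_{1\to1}\le1$. Thus $\|Q\|_{2\to2}\le\ell^k$, and both $Q$ and $F$ have $L^1$ operator norm $e^{o(n)}$. The eigenvalues $F_w$ of $F$ lie in $[0,1]$ and are at most $k\exp(-\ell(w-w^*)^2/(4n^2))$. Hence

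$$F_w\le k\,e^{-|w-w^*|/(4\sqrt n)}\qquad\text{if }|w-w^*|>n^{0.55}.\tag{13}$$

*Step 1: $G-FG$ is negligible.* In the variable $x$, with $h=n^{-1/2}$, the operator $n^{-1/2}(J-\lambda)$ sends a function $\zeta$ to

$$b\sqrt n\,[\zeta(x+h)-2\zeta(x)+\zeta(x-h)]+x\,[\gamma^{-1}\zeta(x-h)+(q-2)\zeta(x)-a\gamma\zeta(x+h)].$$

Consider the smooth functions whose derivatives of every order, including order zero, are $O(\omega_0^\theta)$ for each $\theta<1$. This class contains $\omega_0$. By Taylor's theorem the operator preserves the class, with bounds independent of $n$. Applying it $2k$ times gives

$$B^{2k}G=f_{\omega_1},\qquad |\omega_1|\le O(n^{-k})\,\omega^{1/2}.$$

By (12), $\|Q\chi f_{\omega_1}\|=O((\ell/n)^kn^5\sqrt\Delta)=O(\sqrt\Delta/n)$. By (1), $\|Q(1-\chi)f_{\omega_1}\|_1\le e^{o(n)}\Delta$. Since $G-FG=Qf_{\omega_1}$, this completes the step.

*Step 2: only small phases matter.* Write $\omega_0(x)=\int\hat\omega_0(\xi)e^{i\xi x}d\xi$. Shifting the contour in the integral for $\hat\omega_0$ by $\pm i$ shows that $\hat\omega_0(\xi)=O(e^{-|\xi|})$. We have

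$$G-\bar G=\int\hat\omega_0(\xi)\,e^{-i\xi\rho\sqrt n}\,g_{\xi/\sqrt n}\,d\xi.$$

Let $V$ be the part of this integral with $|\xi|\le n^{0.15}$, and let $V'$ be the rest. We claim that $FV'$ is negligible. As $|V'|=O(f+1)$, (1) disposes of $F(1-\chi)V'$. For $F\chi V'$, consider each weight $w$, and let $t=\max(w-w^*,0)$.

If $t\le n^{0.55}$, summing (8) over $d$ gives $\|\Pi_w\chi g_\phi\|\le e^{O(n^{0.1})}\sqrt\Delta$ for every real $\phi$. Hence

$$\|\Pi_w\chi V'\|\le e^{-n^{0.15}+O(n^{0.1})}\sqrt\Delta.$$

If $t>n^{0.55}$, write $V'=G-\bar G-V$. Then (12) and (9) give

$$\|\Pi_w\chi V'\|\le O(n^5\sqrt\Delta)\,e^{O(tn^{-0.7})}.$$

By (13), multiplication by $F_w$ makes this at most $e^{-n^{0.05}/8}\sqrt\Delta$ for large $n$. Summing over $w$ gives $\|F\chi V'\|=o(\sqrt\Delta)$.

*Step 3: the remaining operator is almost a contraction.* By (2), $V=S_0(f-1)$, where $S_0$ has eigenvalues

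$$S_{0,w}=\int_{|\xi|\le n^{0.15}}\hat\omega_0(\xi)\,e^{-i\xi\rho\sqrt n}\,\mu_w(\xi/\sqrt n)\,d\xi,$$

and $\|S_0\|_{1\to1}\le e^{O(n^{0.65})}$. So $FS_0v$ is negligible by (1). Combining this with Steps 1 and 2 and with (12), we find that $G-\bar G-FS_0u$ is negligible.

If $|w-w^*|>n^{0.55}$, then (11) and (13) give $F_wS_{0,w}=o(1)$ uniformly.

Now let $|w-w^*|\le n^{0.55}$ and $|\phi|\le n^{-0.35}$. By (10),

$$\ln|\mu_w(\phi)|=O(|w-w^*|\phi^2+n\phi^4)=o(1).$$

The argument of $\mu_w$ is odd in $\phi$ and has third derivative $O(n)$. It therefore equals $\theta_w\phi+o(1)$ for a real number $\theta_w$. Fourier inversion gives

$$S_{0,w}=\omega_0\big((\theta_w-\rho n)/\sqrt n\big)+o(1)$$

uniformly in these $w$. Thus $\|FS_0\|_{2\to2}\le1+o(1)$.

Lemma II.3 now applies. Under $\tilde P^n$ the weight $d$ is binomial with parameter $\rho$, so $\tilde{\mathbb E}x^4\le1$ and $\tilde{\mathbb E}\,\omega^2\ge1-2K^{-4}$. Hence $\liminf\|u\|^2/\Delta\ge1-2K^{-4}$. Since $K$ is arbitrary, the proposition follows. ∎

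## IV. Eavesdropper's channels with states

Assumption (A) covers a $q$SC followed by an erasure channel with erasure probability less than 1. It also covers every finite binary-input symmetric channel with positive transition probabilities and positive capacity. Such a channel is equivalent to a mixture of binary symmetric channels in which the eavesdropper learns the component.

**Theorem IV.1.** *For every channel satisfying (A), there is $R_1\in(0,R_c)$ such that the three conclusions of Theorem III.1 hold for each $R\in(R_1,R_c)$.*

*Proof.* The deduction of Theorem III.1 from Proposition III.3 did not use the form of the channel. So it suffices to assume $\Theta=O(\Delta)$ and prove that $\|u\|^2\ge(1-o(1))\Delta$.

Take $\iota=-\ln\beta$. Since $r_{s,y}(-\phi)=\overline{r_{s,y}(\phi)}$, there are constants $\phi_0,K_0>0$, depending only on the channel, with the following properties. For $|\psi|\le|\phi|\le\phi_0$,

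$$r_{\min}(\phi)\ge\tfrac12,\qquad \Big|\frac{\mu_y(\phi)}{\mu_y(\psi)}\Big|\le e^{K_0n\phi^2},\qquad \mu_y(\phi)=e^{i\theta_y\phi-\kappa_y\phi^2/2+O(n|\phi|^3)},\tag{14}$$

where $\theta_y$ and $\kappa_y$ are real and $|\kappa_y|\le K_0n$.

Put $K=4\max(K_0,H_2/\phi_0^2)$. With $\xi$ a standard normal variable, define

$$\omega(t)=\Pr\big(|t-nR_c+\sqrt{Kn}\,\xi|\le n^{0.6}\big).$$

Chebyshev's inequality gives $\tilde{\mathbb E}\,\omega(\iota)^2\to1$. For $G=f_\omega$, Fourier inversion gives

$$G-\bar G=\int\frac{\sin(n^{0.6}\phi)}{\pi\phi}\,e^{-Kn\phi^2/2}\,e^{-i\phi nR_c}\,g_\phi\,d\phi.\tag{15}$$

The coefficient of $g_\phi$ has modulus at most $n^{0.6}e^{-Kn\phi^2/2}$, whose integral is $O(n^{0.1})$.

The part of (15) with $|\phi|>n^{-0.4}$ is negligible. Its product with $1-\chi$ has $L^1$ norm $O(n^{0.1}\Delta)$ by (1). For its product with $\chi$, use Lemma II.2 and (14) when $|\phi|\le\phi_0$, and use $|\chi g_\phi|\le3$ otherwise. The resulting $L^2$ norm is at most

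$$O(n^{2.1})e^{-Kn^{0.2}/4}\sqrt\Delta+O(n^{0.1})e^{-2nH_2}=o(\sqrt\Delta).$$

The rest of (15) has the form $S(f-1)$, where $\|S\|_{1\to1}\le e^{O(n^{0.6})}$ by (2). Thus $Sv$ is negligible. In the multiplier of $S$, discard the cubic error in (14) and extend the integral to the real line. This changes the multiplier by $O(n^{-0.1})$. The result is the probability of an interval under a normal law of variance $Kn+\kappa_y>0$. Hence $\|S\|_{2\to2}\le1+o(1)$, and the first hypothesis of Lemma II.3 holds.

For the second, let $\tilde\nu$ be the state marginal of $\tilde P$. Given a state sequence occurring in $\mathcal T$, the mean of $\iota$ under $\beta$ is $n\sum_s\tilde\nu(s)H(\beta_s)+o(n)$, where $H$ is the Shannon entropy. The functions $\beta_s$ and $-\ln\beta_s$ are oppositely ordered, so Chebyshev's association inequality gives

$$H(\beta_s)\ge\frac{\sum_x\beta_s(x)^2(-\ln\beta_s(x))}{\sum_x\beta_s(x)^2}.$$

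This is strict unless $\beta_s$ is uniform. Therefore $\sum_s\tilde\nu(s)H(\beta_s)>R_c$. Hoeffding's inequality and the normal tail bound give $\bar G\le e^{-\delta n}$ for large $n$, with $\delta>0$ depending only on the channel. Lemma II.3 completes the proof, with $R_1=\max(R_c-\delta,R_c/2)$. ∎

*Remark 1.* Positivity of the noise cannot be dropped. On the pure erasure channel with $q$ prime, a linear code leaks an integer number $j$ of symbols for each erasure pattern. That pattern contributes $j\ln q$ to $I$ and $q^j-1$ to $e^{I_2}-1$. The proof of Lemma II.1 does not use (A), so some linear code has

$$I(M;Z)\le\frac{\ln q}{q-1}\,\Delta.$$

The constant is less than $1/2$ for $q\ge5$.

## V. Discussion and open problems

On the intervals above, minimizing a single pair energy gives asymptotically optimal leakage for every order in $(0,2]$. Minimizers of this energy always exist. We do not know whether long UO codes exist at these rates, and the theorem does not need them. The optimality holds up to a factor $1+o(1)$, and our estimates give no useful bound at short lengths.

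Some lower limit on the rate is necessary. A binary linear code with dual distance $\delta n$ has $\mathbb E(f-1)^2\le N(1-2p)^{2\delta n}$. As $R\to0$, the Gilbert–Varshamov bound therefore gives exponents approaching $-\ln(1-2p)$, which exceeds $H_2$. Our endpoint $R_0$ is the first bound of [14] at relative distance $w^*/n$. It is open whether stronger bounds on codes can be transferred to the Shannon leakage in the same way.

The converse applies to encoders whose channel input is uniform. For other encoders the reference output law depends on the code, and our argument does not cover them. It also does not determine the least leakage in total variation. Finally, one may ask for an analogue for lattices with Gaussian noise. This would need a replacement for (3), whose proof uses the bounded likelihood ratio between neighboring outputs.
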